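# Near-Minimax Opportunistic Spectrum Access over Markov Channels against an Energy-limited Cognitive Jammer

Claude

*Autonomous unpublished manuscript*

## Abstract

Index policies for opportunistic spectrum access exploit the memory of primary traffic, but a jammer can predict them. Adversarial bandit protocols are randomized, but their guarantees refer only to the best fixed set of channels. We determine how much of the value of traffic memory survives jamming, up to an explicit additive error.

We consider a link with $k$ radios, error-free sensing and shared secret randomness, operating on independent finite Markov channels with rewards in $[0,1]$. The jammer sees every channel state and every past hop, and jams $k_j$ channels per slot on average. We show that a Whittle relaxation with capped rewards bounds the max-min throughput from above. We then give a polynomial-time protocol that comes within $O(k/\sqrt{k+k_j})$ of this bound. The constant does not depend on the number of channels, their statistics or the horizon, and the order of the relaxation gap is tight. The protocol is therefore asymptotically optimal as the jammer grows stronger, even with a single radio.

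For ergodic channels and a hard total jamming budget, the same long-run guarantee holds with unknown statistics. For a wide band of identical, positively correlated two-state channels, we evaluate the bound in closed form.

## I. Introduction

A secondary link in a cognitive radio network can sense only a few channels at a time, so it uses past observations to find idle ones. With Markov primary traffic this is a restless bandit problem, commonly handled by the myopic policy or Whittle's index policy [1], [10], [20].

Wang, Su, Ren and Xing [15] observed that a jammer who tracks the same indices can block these policies completely. They replaced the Markov model by a non-stochastic bandit model and compared their protocol with the best fixed set of channels. That benchmark ignores traffic memory. If every channel is idle a tenth of the time, in long bursts, then a fixed channel delivers $0.1$ packets per slot. Unjammed myopic sensing on a wide band delivers almost one.

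This leaves open the question behind [15]: what throughput can be guaranteed against a jammer who understands the traffic, and by what protocol? The underlying game has exponentially many states. The usual way to decouple the channels is Whittle's relaxation, but with one radio and no jammer it can be loose by a constant factor [5].

We show that jamming itself removes this obstacle. A strong jammer forces the link to spread its useful transmissions over many channels, so a law of large numbers applies even to one radio. The main contributions are as follows.

1. For arbitrary independent finite Markov channels and an average jamming budget, we define a capped relaxation with value $U$. We prove that the max-min throughput $V$ satisfies
$$U-\frac{365\,k}{\sqrt{k+k_j}}\le V\le U$$
at every horizon, and that a polynomial-time protocol attains the lower bound (Theorem 1). The order of the gap is tight for all $k$ and $k_j$ (Theorem 2). For ergodic channels, the long-run result extends to a hard total budget and unknown statistics (Theorem 3).

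2. For a wide band of identical, positively correlated two-state channels, we obtain a formula with three regimes (Theorem 4). Myopic sensing is optimal against a weak jammer, and memoryless hopping is optimal against a sufficiently strong one. Between them, random revisits to channels last seen idle are optimal up to $2k/\sqrt{k+k_j}$.

Unlike [15], we assume shared secret randomness and error-free sensing throughout. Our guarantees hold against the per-slot-limited jammers of [15], but our general upper bounds let the jammer move its budget between slots. For a per-slot limit we prove an upper bound only in the two-state setting of Theorem 4, for $k_j\ge k$ and for protocols that ignore jamming outcomes.

Section II gives the model and Section III reviews related work. Section IV introduces the relaxation, and Section V presents the protocol. Section VI analyzes its performance, Section VII treats two-state channels, and Section VIII concludes.

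## II. Problem Statement

### A. System Model

There are $n$ channels and $T$ slots. The state $X_i(t)$ of channel $i$ is a Markov chain with at most $S$ states, a given initial law and transition matrix $P_i$. The chains are independent and are unaffected by any action. An unjammed use of channel $i$ earns $r_{i,t}=r_i(X_i(t))\in[0,1]$.

The *two-state channel* has states $0$ (busy) and $1$ (idle), reward $r(x)=x$, and transition probabilities $p_{01}$ and $p_{11}$.

The sender and receiver have $k$ radios each, where $1\le k\le n$, and they share secret random bits. Each slot begins with an error-free sensing interval that jamming does not affect. The two nodes have the same observations and act as one decision maker, the *link*.

In slot $t$ the link chooses a set $A_t$ of at most $k$ channels. For each $i\in A_t$ it learns $X_i(t)$ and whether $i$ was jammed. A protocol is *sensing-driven* if it ignores the jamming outcomes. The statistics are known except in Theorem 3(b).

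### B. Adversary Model

The jammer chooses a set $J_t$ without seeing $A_t$. It knows the protocol, the statistics, all channel states through slot $t$, and $A_1,\dots,A_{t-1}$. For an integer $0\le k_j\le n$ we consider three budgets, each more restrictive than the one before.

1. *Average budget:* $\mathbb E\sum_t|J_t|\le k_jT$.
2. *Total budget:* $\sum_t|J_t|\le k_jT$ always.
3. *Per-slot budget:* $|J_t|\le k_j$ always.

The static, random, myopic and adaptive jammers of [15] obey all three.

**Definition 1:** The *throughput* is
$$\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i\in A_t\setminus J_t}r_{i,t}.$$
The *max-min throughput* $V$ is its supremum over protocols of the infimum over jammers with the average budget.

## III. Related Work

**Opportunistic spectrum access.** Myopic sensing of identical two-state channels is analyzed in [19]. It is proved optimal for one radio under positive correlation in [1], and Whittle's index is computed in [10]. These results assume that there is no jammer.

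**Restless bandits.** Whittle [17] introduced the relaxation, and Weber and Weiss [16] gave conditions for asymptotic optimality. Zhang, Hong and Wang [18] obtain a per-arm gap of $O(1/\sqrt n)$ for heterogeneous systems under a mixing assumption. See [8] for recent faster rates. In these results the activation budget grows with the system.

For one radio and bursty two-state channels, Guha, Munagala and Shi [5] give a $(2+\epsilon)$-approximation and an instance with relaxation gap $e/(e-1)$. Our gap instead vanishes with $k$ fixed and $k_j$ growing, uniformly over the channels. The idea of following simulated single-arm processes appears in [7].

**Anti-jamming communication.** The protocols in [15], [21] build on adversarial bandits [2] and use fixed-action benchmarks. Games between secondary users and attackers are studied in [9], [13]. Attackers with average-power or replenishing budgets appear in [6], [14]. We know of no earlier polynomial-time protocol that is near-minimax for general partially observed Markov channels.

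We use three standard devices. Dualizing an adversary's budget to obtain a threshold is familiar from robust optimization [3]. Pairwise dependent rounding is due to [4], [12], and the budget queue in Theorem 3 follows [11].

## IV. Multi-channel Opportunistic Access with Capped Rewards

Suppose the link uses channel $i$ with probability $u_i$. For every $\mu\ge0$ and every jammed set $J$,
$$\sum_{i\notin J}u_ir_{i,t}\ \ge\ \sum_i\min\{u_ir_{i,t},\mu\}-\mu|J|, \tag{1}$$
with equality for $J=\{i:u_ir_{i,t}>\mu\}$. We call $\mu$ the *cap*.

A *single-channel policy* $\sigma_i$ chooses a number $u_{i,t}\in[0,1]$ in each slot, using its own past observations and private coins. It then makes a *request* $\xi_{i,t}\sim\mathrm{Bernoulli}(u_{i,t})$, and observes $X_i(t)$ if $\xi_{i,t}=1$. A family $(\sigma_i)$ is *feasible* if $\sum_i\mathbb Eu_{i,t}\le k$ for every $t$. Its *capped value* is
$$\frac1T\sum_{t,i}\mathbb E\min\{u_{i,t}r_{i,t},\mu\}. \tag{2}$$
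Let $W(\mu)$ be the largest capped value of a feasible family, and set
$$U=\max_{0\le\mu\le1}\{W(\mu)-k_j\mu\}.$$
The function $W$ is nondecreasing and $n$-Lipschitz, with $0\le W\le k$. The value $W(1)$ is the finite-horizon Whittle bound.

For each $\mu$, the value $W(\mu)$ is given by a linear program of size polynomial in $n,S,T$. Indeed, the capped reward is piecewise linear in $u$, with breakpoints $\mu/r_i(x)$. Any $u$ can be replaced by a random choice, with the same mean, between the adjacent breakpoints or endpoints. Each channel then becomes a finite decision process whose state is the time and value of its last observation. The objective and constraints are linear in the state-action probabilities.

By Kuhn's theorem, every protocol can be described by the law of $A_t$ given the link's past actions and observations. For a protocol, let $u_{i,t}$ denote the resulting conditional probability that $i\in A_t$. Let $W^*(\mu)$ be the supremum of (2) over sensing-driven protocols, and put $U^*=\sup_{0\le\mu\le1}\{W^*(\mu)-k_j\mu\}$.

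**Lemma 1:** $W^*\le W$ and $V\le U^*\le U$.

*Proof:* A sensing-driven protocol induces a policy for channel $i$, which simulates the protocol and all other channels with private coins. These policies are feasible and have the same value (2). Hence $W^*\le W$.

Now fix any protocol. The *threshold jammer* with parameter $\mu$ jams $\{i:u_{i,t}r_{i,t}>\mu\}$. Let $R(\mu)$ be the resulting throughput, and let $b(\mu)$ be the mean number of channels jammed per slot.

The jamming outcomes seen by the link are functions of its actions and sensing outcomes. The protocol therefore behaves as a sensing-driven one, and equality in (1) gives
$$R(\mu)+\mu b(\mu)\le W^*(\mu)\le U^*+k_j\mu. \tag{3}$$

If $b(0)\le k_j$, the jammer can enforce $R(0)=0\le U^*$. Otherwise, since $b(1)=0$, bisection gives arbitrarily close $\mu'<\mu''$ with $b(\mu')>k_j\ge b(\mu'')$. Mix these two jammers so that the average expenditure is $k_j$. By (3), the throughput is at most $U^*+k_j(\mu''-\mu')$. ∎

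**Discussion.** A feasible family cannot be run directly. With one radio, independent requests may collide in a constant fraction of the slots. A refused request also deprives its policy of an observation on which all later decisions may depend.

## V. Anti-jamming Opportunistic Spectrum Access

### A. Agents and Tickets

Fix $\mu\in(0,1]$ and a feasible family $(\sigma_i)$. Let $H$ be the smallest power of two with $H\ge1/\mu$, and divide time into *frames* of $H$ slots.

**Recovering missed observations.** Call the feedback *ideal* if sensing a channel reveals its entire path so far. The link imitates ideal feedback by sampling the missing states from their conditional law, given the previous observation (if any) and the new one.

By induction and the Markov property, the link's record has the same law under real and ideal feedback. In both cases, given the record, the current channel states are independent, with laws determined by their last observations. Thus the record and the current states have the same joint law in both cases. We describe and analyze the protocol with ideal feedback.

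**Agents.** For each channel, a simulated *agent* runs $\sigma_i$ as if every request were answered. The link can reconstruct the agent's history whenever it senses the channel.

**Backoff.** Agents turn requests into *tickets*, which are claims on a real radio. Let the variables $D_{i,s}\in\{0,\dots,H\}$ be independent, with
$$\mathbb P(D_{i,s}\ge d)=\frac1{\sqrt{kd}},\qquad 1\le d\le H. \tag{4}$$

An agent is initially *active*. If it makes a request in slot $s$ while active, it issues a ticket in slot $s$ and *backs off* during slots $s+1,\dots,s+D_{i,s}$. If it makes any requests during the backoff, it issues one further ticket in the last slot of the backoff. After the backoff it is active again. The policy $\sigma_i$ keeps running throughout and ignores backoffs.

Sensing a channel clears all its tickets. In slot $t$, a channel is:

- *waiting* if it has an uncleared ticket, possibly issued in slot $t$;
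- *overdue* if it has an uncleared ticket issued before slot $t$;
- *live* if it is not overdue and its agent is active.

A waiting channel is *stale* if it has an uncleared ticket from an earlier frame. Otherwise it is *recent*.

### B. The Proposed Protocol

*Pairwise rounding* turns $v\in[0,1]^n$ into a random set. While two coordinates are fractional, move mass between them until one reaches $0$ or $1$, choosing the direction at random so as to preserve their means. Round any last fractional coordinate independently. The resulting set contains $i$ with probability $v_i$, and its size is the floor or ceiling of $\sum_iv_i$.

**Algorithm 1: Capped hopping with backoff.** In each slot $t$:

1. Find the largest $\theta_t\in[0,1]$ with $\sum_{i\text{ live}}\min\{u_{i,t},\theta_t\}\le k$. Put $v_{i,t}=\min\{u_{i,t},\theta_t\}$ for live channels and $v_{i,t}=0$ for the others.
2. Draw $A_t^0$ from $(v_{i,t})_i$ by pairwise rounding, using fresh secret bits.
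3. Every agent in $A_t^0$ makes a request. Every other agent does so independently with probability $(u_{i,t}-v_{i,t})/(1-v_{i,t})$. Issue the tickets that are due.
4. Extend $A_t^0$ to $A_t$ by adding waiting channels, recent ones first, until $|A_t|=k$ or none remain.
5. Sense and use $A_t$, and reconstruct the histories of its agents.

**Discussion.** The link has the information these steps require. After sensing channel $i$, it can run agent $i$ up to and including its next request. This determines the slot of the first uncleared ticket.

From the slot after that request until the channel is sensed again, the agent is backing off or the channel is overdue. Its later values of $u_{i,t}$ are therefore not needed at the time, and its coins in step 3 can be evaluated during reconstruction. In particular, the link knows which channels are live, recent and stale, and it knows $u_{i,t}$ for the live ones. The protocol is sensing-driven.

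## VI. Performance Analysis

In running times, a draw from a specified finite distribution counts as one operation.

**Theorem 1:** For all $n,T,k,k_j$ and all channels as in Section II,
$$U-\frac{365\,k}{\sqrt{k+k_j}}\le V\le U.$$
A sensing-driven protocol, computable and executable in time polynomial in $n,S,T$, guarantees the lower bound against every jammer with the average budget.

*Proof:* The upper bound is Lemma 1. For the lower bound, we first show that Algorithm 1, run on a feasible family of capped value $w$, satisfies
$$\frac1T\sum_{t,i}\mathbb E\min\{v_{i,t}r_{i,t},\mu\}\ \ge\ w-256\sqrt{k\mu}. \tag{5}$$

*Step 1: Dependence between agents does not accumulate.*

The *seed* of agent $i$ consists of its channel's path, the private coins of $\sigma_i$, and its backoff lengths. Seeds are independent. Given all seeds and all earlier slots, agent $i$ requests with probability $u_{i,t}$, which depends only on its own seed and earlier requests. Hence each agent's seed and requests have the same law as if it ran alone.

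We claim that, for bounded nonnegative functions $F_i$ of agent $i$'s seed and requests,
$$\mathbb E\prod_iF_i\le\prod_i\big(\mathbb EF_i^2\big)^{1/2}. \tag{6}$$

First consider one rounding, with output indicators $a_i$. Let $g_i:\{0,1\}\to[0,\infty)$ be all nondecreasing or all nonincreasing, and extend them affinely to $[0,1]$. The product $\prod_ig_i(x_i)$ is concave along every rounding move. Therefore $\mathbb E\prod_ig_i(a_i)\le\prod_i\mathbb Eg_i(a_i)$.

For arbitrary nonnegative $g_i$, split the indices according to monotonicity and apply Cauchy–Schwarz. This gives
$$\mathbb E\prod_ig_i(a_i)\le\prod_i\big(\mathbb Eg_i(a_i)^2\big)^{1/2}.$$
Given $(a_i)_i$, the requests are independent, and the law of $\xi_{i,t}$ depends on the rounding only through $a_i$. By Jensen's inequality, the same bound holds with $\xi_{i,t}$ in place of $a_i$.

Now let $G_{i,t}$ be the square root of the conditional expectation of $F_i^2$, given agent $i$'s seed and requests through slot $t$. The one-slot bound shows that $\prod_iG_{i,t}$ is a supermartingale. Independence of the seeds gives
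$$\mathbb E\prod_iF_i\le\prod_i\mathbb EG_{i,0}\le\prod_i(\mathbb EF_i^2)^{1/2},$$
which proves (6).

Take $F_i=e^{\lambda Y_i}$ for bounded functions $Y_i$ of the individual agents, and compare second-order terms at $\lambda=0$. This yields
$$\operatorname{Var}\Big(\sum_iY_i\Big)\le2\sum_i\operatorname{Var}Y_i.$$
The sum $L_t(a)=\sum_i\min\{u_{i,t},a\}$ consequently has mean at most $k$ and variance at most $2ka$. Hence
$$\mathbb E(L_t(a)-k)_+\le\tfrac12\sqrt{2ka}. \tag{7}$$

*Step 2: Backoff controls bursts of tickets.*

There are no requests outside slots $1,\dots,T$. For an interval $I$ of $\ell\le H$ slots, let $\Delta(I)$ be the number of tickets issued in $I$, minus $k\ell$. We show that
$$\mathbb E\exp\frac{\Delta(I)}{8\sqrt{k\ell}}\le2. \tag{8}$$
Put $p=1/\sqrt{k\ell}$ and $\beta=p/2$. Then $e^\beta-1\le\beta+\beta^2\le3\beta/2$.

Let $O$ count the tickets in $I$ that end a backoff triggered before $I$. Each agent contributes at most one, and
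$$\mathbb EO\le k\sum_{d=1}^{\ell}\mathbb P(D\ge d)\le2\sqrt{k\ell}.$$
By (6),
$$\mathbb Ee^{\beta O/2}\le\exp\big((e^\beta-1)\sqrt{k\ell}\big)\le e^{3/4}.$$

Let $N_i$ count the remaining tickets of agent $i$ in $I$. Charge a ticket issued while active to the request that caused it. Charge a ticket ending a backoff to the first request of that backoff. The charged requests are distinct and lie in $I$.

Suppose the request in slot $t$ is charged. Its ticket is issued within $I$, so every earlier request made while active, in a slot $s\in I$, has $D_{i,s}<\ell$. Each such request accounts for at most two charges. Thus, if $m$ charged requests precede $t$,
$$e^{\beta m}\le Z_t:=\prod_s e^{p}\,\mathbf 1\{D_{i,s}<\ell\},$$
where the product runs over the slots $s\in I$ with $s<t$ in which the agent requests while active.

Given this agent's request sequence, its backoff lengths are independent with law (4). Whether it is active in slot $s$ depends only on earlier lengths. Since $e^p(1-p)\le1$, the conditional expectation of $Z_t$ is at most $1$. Telescoping $e^{\beta N_i}$ over the charged requests now gives
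$$\mathbb Ee^{\beta N_i}\le1+(e^\beta-1)\sum_{t\in I}\mathbb Eu_{i,t}.$$
By (6) and feasibility,
$$\mathbb E\exp\Big(\frac\beta2\Big(\sum_iN_i-k\ell\Big)\Big)\le e^{\beta^2k\ell/2}=e^{1/8}.$$
Cauchy–Schwarz bounds the left side of (8) by $e^{7/16}<2$.

By (8) and Jensen's inequality, the largest positive part of $\Delta$ among $m$ intervals of length $\ell$ has mean at most $8\sqrt{k\ell}\ln(1+2m)$. Every prefix of a window of $H$ slots is a disjoint union of dyadic subintervals, with at most one of each length. Therefore
$$\mathbb E\max_{I\text{ prefix}}\Delta(I)_+\le8\sqrt{kH}\,\ln2\sum_{a\ge0}(a+2)2^{-a/2}\le84\sqrt{kH}. \tag{9}$$
The same bound holds for suffixes.

*Step 3: Accounting for the loss.*

The loss on channel $i$ in slot $t$ is $\min\{u_{i,t}r_{i,t},\mu\}-\min\{v_{i,t}r_{i,t},\mu\}$. Four cases cover all channels.

*Live channels.* The slope of $x\mapsto\min\{xr,\mu\}$ is at most $\min\{1,\mu/x\}$. The loss is therefore at most
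$$\int_0^1\big(\min\{u_{i,t},\mu/\lambda\}-v_{i,t}\big)_+\,d\lambda.$$
The integrands vanish unless $\theta_t<\min\{1,\mu/\lambda\}$. In that case $\sum_iv_{i,t}=k$, and their sum over live channels is at most $(L_t(\mu/\lambda)-k)_+$. By (7), the expected loss per slot is at most $\sqrt{2k\mu}$.

*Agents in backoff.* Their expected number is at most $k\sum_{d\le H}\mathbb P(D\ge d)\le2\sqrt{kH}$. Each loses at most $\mu$.

*Recent overdue channels.* Let $Q_t$ count the recent channels left waiting after slot $t$. They have priority over stale channels, and every member of $A_t^0$ is recent. Hence
$$Q_t\le\big(Q_{t-1}+\Delta(\{t\})\big)_+,$$
with $Q_{t-1}$ replaced by zero at the start of a frame. The suffix form of (9) gives $\mathbb EQ_t\le84\sqrt{kH}$. Each such channel loses at most $\mu$.

*Stale channels with active agents.* Each loses at most $u_{i,t}$, which is its conditional probability of issuing a ticket. It suffices to count tickets issued by stale channels.

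In a given frame, let $I$ be the prefix of slots after which some stale channel is still waiting. All $k$ radios are used in every slot of $I$. Each sensing of a recent channel clears a distinct ticket, issued in $I$ while that channel was not stale. So the number of tickets issued in $I$ by stale channels is at most $\Delta(I)$ plus the number of sensings of stale channels in $I$.

If the frame continues after $I$, all remaining stale channels are sensed in the next slot, and each issues at most one ticket there. The count for the whole frame is therefore at most $\Delta(I)_+$ plus its number of sensings of stale channels.

The first frame has no stale channels. Moreover, the total number of sensings of stale channels is at most the sum of $Q_t$ over the ends of all frames but the last. By (9), the total expected loss in this case is at most
$$168\big(\lceil T/H\rceil-1\big)\sqrt{kH}\le168\,T\sqrt{k/H}.$$

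Put $x=\mu H\in[1,2)$. The four cases give a loss per slot of at most
$$\sqrt{k\mu}\,\big(\sqrt2+86\sqrt x+168/\sqrt x\big)\le256\sqrt{k\mu}.$$
This proves (5).

*Step 4: The jammer and the choice of cap.*

The rounding in slot $t$ uses fresh secret bits. Given the past, the channel states and $J_t$, channel $i$ is therefore used with probability at least $v_{i,t}$. By (1) and (5), the throughput is at least $w-k_j\mu-256\sqrt{k\mu}$.

Let $\bar\mu=\min\{1,k/k_j\}$, with $\bar\mu=1$ if $k_j=0$. Then $\bar\mu\le2k/(k+k_j)$. Since $W\le k$ and $U\ge0$, the maximum defining $U$ is attained in $[0,\bar\mu]$.

Put $m=\lceil\sqrt{k+k_j}\rceil$. Solve the linear program at the caps $\bar\mu/m,2\bar\mu/m,\dots,\bar\mu$, and choose the cap maximizing $W(\mu)-k_j\mu$. Since $W$ is nondecreasing, this loses at most $k_j\bar\mu/m\le k/\sqrt{k+k_j}$. The theorem follows from $256\sqrt2+1<365$. ∎

For $k=1$, the protocol is within $O(k_j^{-1/2})$ of optimal on every instance. We next show that the order of the relaxation gap cannot be improved.

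**Theorem 2:** For all integers $k\ge1$ and $k_j\ge0$, there is a system of identical, stationary, ergodic two-state channels such that, for all sufficiently large $T$,
$$U-V\ge\frac{k}{12\sqrt{k+k_j}}.$$

*Proof:* Put $m=\max\{k,2k_j\}$ and $\mu_0=k/m$. Take $2m$ stationary channels, each changing state with probability $\eta$ per slot.

Use the following policy afresh in each block of $B$ slots. Request with probability $\mu_0/2$ until the first observation. Afterwards, request with probability $\mu_0$ if that observation was idle, and never otherwise.

This family is feasible. Its capped value at $\mu_0$ approaches $k$ when $B$ is large, $\eta B$ is small and $T/B$ is large. Thus, for any $\epsilon>0$, we can arrange that $U\ge k-k_j\mu_0-\epsilon$ for all large $T$.

The number $N$ of idle channels in a slot is $\mathrm{Bin}(2m,1/2)$, and $W^*(\mu)\le\mathbb E\min\{N\mu,k\}$. By Lemma 1,
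$$U-V\ge\min_{0\le\mu\le1}\Lambda(\mu)-\epsilon,\qquad \Lambda(\mu)=\mathbb E(k-N\mu)_++k_j(\mu-\mu_0).$$
Let
$$d=\mathbb E(m-N)_+=\frac m2\binom{2m}{m}4^{-m}\ge\frac{\sqrt m}{4}.$$

If $\mu=\mu_0-x$ with $x\ge0$, then $\Lambda(\mu)\ge\mu_0d-k_jx$. Jensen's inequality also gives $\Lambda(\mu)\ge(m-k_j)x\ge k_jx$. Averaging the two bounds yields $\Lambda(\mu)\ge\mu_0d/2$.

If $\mu=\mu_0+x\le1$ with $x>0$, then $m=2k_j$. Restricting the expectation to $\{N<m\}$ gives $\Lambda(\mu)\ge\mu_0d-xm/2+k_jx=\mu_0d$.

Hence $U-V\ge k/(8\sqrt m)-\epsilon$. Since $m\le2(k+k_j)$ and $8\sqrt2<12$, a small enough $\epsilon$ completes the proof. ∎

We now turn to unknown statistics and a hard budget. Subscripts on $W$ and $U$ denote the horizon. For stationary channels, restarting the policies shows that $TW_T(\mu)$ is superadditive in $T$. Consequently $U_T$ converges to $U_\infty=\sup_TU_T$.

**Theorem 3:** Fix stationary, irreducible, aperiodic channels and $k_j\ge1$, and let $T\to\infty$.

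(a) For every protocol, some jammer with the total budget holds the throughput to at most $U_\infty+o(1)$.

(b) A polynomial-time protocol that knows the state sets and rewards, but not the transition matrices, guarantees throughput at least
$$U_\infty-\frac{365\,k}{\sqrt{k+k_j}}-o(1)$$
against every jammer with the total budget.

The $o(1)$ terms may depend on the channels, but not on the protocol in (a) or the jammer in (b).

*Proof:* (a) Fix $\epsilon\in(0,1)$. Let $W_B^x$ be the relaxed value over $B$ slots when the joint state in slot $0$ is known to be $x$. We first find $B$ such that
$$W_B^x(\mu)\le W_B(\mu)+2k\epsilon\quad\text{for all }x,\mu. \tag{10}$$

Let $\pi_i$ be the stationary laws. Choose $\tau$ so that $(1-\epsilon)P_i^s(x_i,y)\le\pi_i(y)$ for all $i,x_i,y$ and $s\ge\tau$. Put $M=\lceil n/\epsilon\rceil$ and take $B\ge(\tau+M)/\epsilon$.

A policy $\sigma_i$ designed for $x_i$ can be imitated on a stationary channel as follows. Make a first request in a uniformly random slot $s\in\{\tau+1,\dots,\tau+M\}$. On seeing $y$, continue with probability $(1-\epsilon)P_i^s(x_i,y)/\pi_i(y)$, and otherwise stop. If continuing, sample a path from $x_i$ conditioned to reach $y$ in slot $s$, replay $\sigma_i$ on it, and follow $\sigma_i$ thereafter.

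The imitation continues with probability $1-\epsilon$, and then has the original law. The expected number of requests in each slot is at most $(1-\epsilon)k+n/M\le k$. The capped value is at least $(1-\epsilon)(W_B^x-k\epsilon)$, which proves (10).

Now divide time into blocks of length $B$. Let $R_b$ be the reward per slot in block $b$. Let $e_b$ be the number of channels jammed per slot in that block, minus $k_j$, so that $|e_b|\le n$. The jammer uses the threshold
$$\mu_b=\min\{1,\gamma q_b\},\qquad \gamma=\epsilon/n^2,\qquad q_1=0,\qquad q_{b+1}=(q_b+e_b)_+.$$
Applying the first inequality of (3) conditionally on the past, and then (10), gives
$$\mathbb E[R_b+\mu_be_b]\le U_\infty+2k\epsilon.$$

When $\mu_b=1$ nothing is jammed. Hence $\mu_be_b\ge\gamma q_be_b$ and $q_b\le1/\gamma+n$. Summing $q_{b+1}^2\le q_b^2+2q_be_b+n^2$ shows that the average of $\mu_be_b$ is at least $-\epsilon/2$. The average of $\mathbb ER_b$ is therefore at most $U_\infty+3k\epsilon$.

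Since $q_b$ is bounded, the expenditure through slot $t$ is always at most $k_jt+O(1)$. Stopping the jammer $O(1)$ slots before the end enforces the total budget and changes the throughput by $O(1/T)$. As $\epsilon$ is arbitrary, (a) follows.

(b) Sense each channel for $\lceil\sqrt T\rceil$ consecutive slots. Jamming does not affect these observations. For finite ergodic chains, the empirical stationary laws and transition matrices then have expected error $O(T^{-1/4})$.

Compute the protocol of Theorem 1 for the estimated model and horizon $B=\lceil T^{1/8}\rceil$. Run it afresh in each subsequent block, always with the same cap $\hat\mu$. If an observation is impossible in the estimated model, abandon the block.

Let $\delta$ be the total variation distance between the estimated law and the true stationary law of a block. Then $\mathbb E\delta=O(BT^{-1/4})=o(1)$. An optimal family for the true model becomes feasible for the estimated one if each policy is run only with probability $1/(1+n\delta)$. The estimated relaxation therefore has value at least $U_B-2kn\delta$.

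Given the training data, the laws of successive blocks approach the stationary law geometrically. The algorithm's capped reward per slot lies in $[0,k]$. Its average thus differs from its value in the estimated model by $o(1)$ in expectation.

Finally, the jamming term in (1) is always at most $\hat\mu k_jT$ in total. The estimate in Step 4 of Theorem 1, together with $U_B\to U_\infty$, proves (b). ∎

**Discussion.** The upper bound $U$ can fail for a per-slot budget. Suppose $k=1$, $T$ is even, and $2k_j$ channels are idle exactly in the even slots. Then $U=0$, since a jammer that saves its budget can block them all. Against a per-slot jammer, uniform hopping earns at least $1/4$.

We have not optimized the constant $365$, and Theorem 1 is informative only for large $k+k_j$. The next section obtains the constant $2$ for the standard channel model on a wide band.

## VII. Case Studies

### A. Identical Two-state Channels

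**Lemma 2:** Suppose a feasible family always has $u_{i,t}\le\mu$. Then Algorithm 1 with all backoff lengths set to zero satisfies (5) with loss $\sqrt{2k\mu}$.

*Proof:* Fix a slot. Let $L$ and $L'$ be the sums of $u_{i,t}$ over all channels and over live channels. Let $m\ge L-L'$ be the number of overdue channels. The loss is at most $L-\min\{L',k\}$.

If $L'>k$, the loss is at most $L-k$, and the expected number of newly overdue channels is $L'-k\le L-k$.

If $L'\le k$, no channel becomes newly overdue. The size of $A_t^0$ is the floor or ceiling of $L'$, so the expected number of overdue channels sensed is $\min\{m,k-L'\}$. The loss is at most this number plus $(L-k)_+$.

A channel must become overdue before it can be sensed as overdue. The total expected loss is therefore at most $2\sum_t\mathbb E(L_t(\mu)-k)_+$. Inequality (7) does not use the backoff distribution, and it completes the proof. ∎

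Consider identical stationary two-state channels with $0<p_{01}<p_{11}<1$. Put
$$\rho=p_{11}-p_{01},\qquad \pi=\frac{p_{01}}{1-\rho},\qquad c=\frac{\rho\pi}{1-\rho},\qquad K=k(1-\pi),$$
and define
$$\Gamma=k\pi+\max_{0\le\mu\le1}\Big\{\frac{cK\mu}{1+c\mu}-k_j\mu\Big\}.$$
Differentiation gives the maximizer $\mu^*$ and the values in Table I.

TABLE I: The three regimes.

| Jamming budget | $\mu^*$ | $\Gamma$ |
|---|---|---|
| $k_j\le cK/(1+c)^2$ | $1$ | $k\pi/(1-p_{11}+\pi)-k_j$ |
| $cK/(1+c)^2<k_j<cK$ | $(\sqrt{cK/k_j}-1)/c$ | $k\pi+(\sqrt K-\sqrt{k_j/c})^2$ |
| $k_j\ge cK$ | $0$ | $k\pi$ |

**Theorem 4:** For these channels, the following hold.

(a) For all $n$ and $T$, $V\le U\le\Gamma$.

(b) The wideband value $V_{\rm wb}=\liminf_{T\to\infty}\liminf_{n\to\infty}V$ satisfies
$$V_{\rm wb}\ge\Gamma-\sqrt{2k\mu^*}\ge\Gamma-\frac{2k}{\sqrt{k+k_j}},$$
and sensing-driven protocols attain this bound in the limit. In the first and third regimes, $V_{\rm wb}=\Gamma$.

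(c) Suppose $k_j\ge k$. For all $n,T$ and every sensing-driven protocol, some jammer with the per-slot budget holds the throughput to at most
$$\Gamma+\frac{k}{2\sqrt{k_j}}+\frac{2k^2}{k_j}.$$

*Proof:* Let $\omega_{i,t}$ be the probability that channel $i$ is idle, given the observations before slot $t$. Define
$$y_{i,t}=(\omega_{i,t}-\pi)_+,\qquad Y_t=\sum_iy_{i,t},\qquad z_t=\sum_iu_{i,t}y_{i,t}.$$
Thus $y_{i,t}>0$ exactly when channel $i$ was last seen idle. Bayes' rule gives $Y_1=0$ and
$$Y_{t+1}=\rho(Y_t+\delta_t),\qquad \delta_t=\sum_{i\text{ observed}}\big((1-\pi)X_i(t)-y_{i,t}\big). \tag{11}$$
Since $\omega_{i,t}\le\pi+y_{i,t}$,
$$\mathbb E[\delta_t\mid\text{past}]\le\pi(1-\pi)\sum_iu_{i,t}-\pi z_t. \tag{12}$$
These relations hold for single-channel families and for sensing-driven protocols.

(a) For a feasible family, let $\bar Y$ and $\bar z$ be the time averages of $\mathbb EY_t$ and $\mathbb Ez_t$. Averaging (11) and (12) gives $\bar Y\le c(K-\bar z)$.

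The conditional capped reward in slot $t$ is $\sum_i\omega_{i,t}\min\{u_{i,t},\mu\}$. Write the capped value as $k\pi+h$. Then $h\le\bar z$ and $h\le\mu\bar Y$, so $h\le c\mu(K-h)$. Hence $h\le cK\mu/(1+c\mu)$, which proves (a).

(b) Fix $\mu\in(0,1]$. For large $n$, reserve a separate group of $\lceil k/\mu\rceil$ untouched channels for each slot. Every channel last seen idle requests with probability $\mu$. Let $m_t$ be the expected number of these channels.

In slot $t$, divide the remaining request probability $k-\mu m_t$ equally among that slot's reserved group. All other channels make no request. We have $m_1=0$ and $m_{t+1}\le(1-\mu)m_t+k$, so $\mu m_t\le k$. The family is feasible and has $u_{i,t}\le\mu$.

Here (12) is an equality and $z_t=\mu Y_t$. Hence $\mathbb EY_t\to cK/(1+c\mu)$, and the capped value tends to $k\pi+cK\mu/(1+c\mu)$.

Apply Lemma 2 and (1) with $\mu=\mu^*$, or let $\mu\downarrow0$ if $\mu^*=0$. This gives the first inequality, and equality in the third regime. The second inequality follows from $\mu^*\le1$ and $k_j\mu^*\le k$.

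For the first regime, let each radio stay on its channel while it is idle and otherwise move to an untouched one. This is myopic sensing on a wide band. Its success probability obeys $s_{t+1}=p_{11}s_t+\pi(1-s_t)$, so it tends to $\pi/(1-p_{11}+\pi)$. Jamming removes at most $k_j$ packets per slot on average, and the limit $\Gamma$ is attained.

(c) Put $g(y)=(1-k_j/y)_+$, with $g(0)=0$. The jammer independently marks each idle channel with probability $(1-g(Y_t))\,y_{i,t}/\omega_{i,t}$.

Given the link's past, the marks are independent and their expected number is $\min\{Y_t,k_j\}$. The marked channels carry expected reward $(1-g(Y_t))z_t$.

The jammer jams up to $k_j$ marked channels, taking those with the largest $u_{i,t}$ first. The expected number left over is at most $\sqrt{k_j}/2$, and each of them has $u_{i,t}\le k/k_j$. The conditional reward is therefore at most
$$k\pi+g(Y_t)z_t+\frac{k}{2\sqrt{k_j}}. \tag{13}$$

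We next bound the second moments in (11). The positive part of a summand of $\delta_t$ has conditional mean $\omega(1-\max\{\omega,\pi\})$. This is at most $\pi$ unless the channel was last seen idle. In that case it is at most the probability of finding the channel busy.

Each such busy observation can be matched to a distinct earlier idle observation made when $\omega\le\pi$. The expected number of the latter is at most $\pi kT$. So the positive parts of all summands have total mean at most $2\pi kT$.

By (11), $\sum_t\delta_t\ge0$, so their absolute values have total mean at most $4\pi kT$. Each $\delta_t$ has at most $k$ summands, all in $[-1,1]$. Thus
$$\sum_t\mathbb E\delta_t^2\le4\pi k^2T.$$

Let $\Phi(y)=\int_0^yg$. This function is convex and its derivative is $(1/k_j)$-Lipschitz. By (11) and (12),
$$\mathbb E\Big[\Phi(Y_{t+1})+\frac\pi c\,Y_{t+1}g(Y_{t+1})\Big]\le\mathbb E\Phi(Y_t+\delta_t)\le\mathbb E\Big[\Phi(Y_t)+\pi g(Y_t)(K-z_t)+\frac{\delta_t^2}{2k_j}\Big].$$
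Summing over $t$ and using $Y_1=0$ gives
$$\frac1T\sum_t\mathbb E[g(Y_t)z_t]\le\max_{y\ge0}g(y)\Big(K-\frac yc\Big)+\frac{2k^2}{k_j}=\Big(\sqrt K-\sqrt{k_j/c}\Big)_+^2+\frac{2k^2}{k_j}.$$
The assumption $k_j\ge k$ excludes the first regime. Substitution into (13) proves (c). ∎

### B. The Value of Traffic Memory

The upper threshold in Table I is
$$cK=k\sum_{t\ge1}\operatorname{Cov}\big(X_i(1),X_i(1+t)\big).$$
A jammer with this average budget removes all benefit from traffic memory, however many channels there are. Uniform hopping is then optimal in the wideband limit.

Below the threshold, much of the benefit can remain. Table II evaluates Theorem 4 for $k=1$, $\pi=0.1$ and $\rho/(1-\rho)=10^4$. In every column, a deterministic policy can be jammed completely, and a fixed channel earns at most $0.1$.

TABLE II: Proved bounds on the wideband max-min throughput.

| $k_j$ | 1 | 9 | 100 | 400 | 900 |
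|---|---|---|---|---|---|
| Upper bound $\Gamma$ | 0.941 | 0.829 | 0.500 | 0.200 | 0.100 |
| Lower bound, rounded down | 0.70 | 0.69 | 0.43 | 0.16 | 0.10 |

## VIII. Conclusion

We have shown that a link with shared secret randomness and error-free sensing can exploit Markov traffic while resisting a cognitive jammer. For independent channels and an average jamming budget, the capped relaxation gives the max-min throughput up to a worst-case error of order exactly $k/\sqrt{k+k_j}$. A polynomial-time protocol attains this accuracy, even with one radio.

Three questions remain open here: the value under a per-slot budget for general channels, the effect of sensing errors, and the corresponding value without shared secret randomness.
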